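\documentclass[10pt,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Reg}{\mathcal{O}}

\title[Strictly convex spheres without closed geodesics]{Smooth strictly convex $C^0$-Finsler spheres\\ without closed geodesics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
If a $C^0$-Finsler structure is $C^\infty$ outside the zero section and has strictly convex unit balls, then its extended geodesic field is a continuous vector field and its minimizing paths solve the Euler--Lagrange equation. We prove that the theorems of Birkhoff and of Lyusternik--Fet nevertheless fail for these structures. There is a reversible one on $S^2$, as uniformly close to the round metric as we wish, which has no closed geodesic, that is, no periodic locally minimizing path. It belongs to the class of metrics proposed by Riemann, and the only axiom of Finsler geometry that it violates is strong convexity. It has infinitely many periodic extremals, but each of them can be shortened in arbitrarily small neighborhoods of some point. Allowing asymmetric norms, we obtain examples on every sphere $S^n$, $n\geq 3$. Reversible examples also exist on all products of two-spheres.
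\end{abstract}

\maketitle

\section{Introduction}

The purpose of this work is to show that a compact manifold can lose all its closed geodesics when the strong convexity of a Finsler structure is relaxed to strict convexity, even if the structure remains of class $C^\infty$. The question is suggested by the last remark of \cite{RF}, where Rodrigues and Fukuoka observe that their extended geodesic field replaces the geodesic spray for the metrics of Riemann's lecture \cite{Riemann}.

Throughout, $M$ is a connected manifold, smooth means $C^\infty$, and $\T=\R/2\pi\Z$. A continuous function $F:TM\to\R$ which restricts to an asymmetric norm on each tangent space is called a $C^0$-Finsler structure, and $F_\ast$ denotes its dual. On $T^\ast M$ we use $\omega=d\alpha_i\wedge dx^i$ and $dH=\omega(\cdot,\vec H)$. The round norm of a sphere is written $|\cdot|$. In coordinates $(t,x)\in\R\times\R^{n-1}$, the \emph{Lagrangian} of $F$ is $L(t,x,v)=F(\partial_t+v^i\partial_{x^i})$.

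\begin{definition}
A $C^0$-Finsler structure $F$ is a \emph{smooth strictly convex structure} if it is smooth on $TM\setminus0$ and its unit spheres contain no segments. It is a \emph{Finsler structure} if it is also strongly convex, which means that the fiberwise Hessian of $F^2$ is positive definite on $TM\setminus 0$. It is \emph{reversible} if $F(-y)=F(y)$.
\end{definition}

\begin{definition}
A \emph{geodesic} is a path, parametrized by arc length, which is minimizing in a neighborhood of each parameter value. A \emph{closed geodesic} is a periodic geodesic $\R\to M$. Self-intersections are allowed.
\end{definition}

Smooth strictly convex structures are of Pontryagin type in the sense of \cite{FR}, and the reversible ones belong to Riemann's class \cite[Remark 3.6]{RF}. By Theorem 1.3 and Corollary 3.5 of \cite{RF}, each of their unit speed minimizing paths is an extremal: it is the projection of an integral curve of the extended geodesic field $\mathcal E$, on which we may take $F_\ast=1$. We use this result in the following form.

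\begin{proposition}\label{regularity}
Let $F$ be a smooth strictly convex structure. Its geodesics are of class $C^1$, and a geodesic which is a graph $x(t)$, traversed with $t$ increasing, satisfies $\frac{d}{dt}L_v=L_x$. The velocities of the geodesics contained in a given compact set are equicontinuous.
\end{proposition}

\begin{proof}
For the $F$-family $X_u(x)=u/F(x,u)$, the integral curves of $\mathcal E$ with $F_\ast=1$ satisfy $\alpha=F_y(x,\dot x)$ and $\dot\alpha=F_x(x,\dot x)$ almost everywhere. Over a compact set they are uniformly Lipschitz. By strict convexity, $y\mapsto F_y(x,y)$ is a homeomorphism from $\{F=1\}$ onto $\{F_\ast=1\}$. All the statements follow.
\end{proof}

For Finsler structures, geodesics and extremals are the same curves. Birkhoff \cite{Birkhoff} found a closed geodesic on every Riemannian two-sphere. Lyusternik and Fet \cite{LF} found one on every closed Riemannian manifold, and their theorem holds for Finsler structures \cite{Mercuri}. A Finsler two-sphere has at least two closed geodesics \cite{BL}, and a reversible one has infinitely many, three of which are simple \cite{DMMS}. Katok's non-reversible metrics on $S^n$ have finitely many \cite{Katok,Ziller}.

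Less is known outside Finsler geometry. Papasoglu and Swenson \cite{PS} extended the Lyusternik--Fet theorem to compact, locally uniquely geodesic spaces with a nontrivial homotopy group. Gruber \cite{Gruber} proved that a Baire typical convex surface has no closed geodesic, but such a surface is not of class $C^2$. Recently Fukuoka, Prudencio and Rodrigues \cite{FPR} exhibited extremals of polyhedral structures on Lie groups which are not locally minimizing. We know of no earlier example of a $C^0$-Finsler structure on a closed manifold which is smooth outside the zero section and has no closed geodesic.

In Section \ref{section_main} we construct a reversible smooth strictly convex structure on $S^2$ without closed geodesics. In Section \ref{section_higher} we construct asymmetric examples on $S^n$, $n\ge3$, and reversible examples on products of two-spheres. Two known ideas are used. One is Katok's deformation of the round flow by a commuting periodic flow. The other goes back to Busemann and was developed for smooth path geometries by \'Alvarez Paiva and Berck \cite{AB}: on a surface, Crofton's formula allows us to change the measure on the space of geodesics without changing the curves. Here the second idea is applied to a singular family of curves, with a measure that vanishes fast enough to hide the singularities.

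\section{Main theorem}\label{section_main}

In this section we prove the following result.

\begin{theorem}\label{main}
For every $\varepsilon>0$ there is a reversible smooth strictly convex structure $F$ on $S^2$, with $(1-\varepsilon)|y|\le F(y)\le(1+\varepsilon)|y|$, which has no closed geodesic. Moreover, every geodesic of $F$ is smooth and is determined by one of its velocity vectors.
\end{theorem}

\begin{remark}
We first build a $C^1$ hypersurface $\Sigma\subset T^\ast S^2$ foliated by invariant tori and two circles. The rotation number of the tori is a Cantor function whose derivative is infinite at every rational value. This prevents the periodic orbits in the tori from being locally minimizing. The two circles lie over the equator and require a separate modification. Crofton's formula then produces a smooth structure whose geodesics all come from $\Sigma$.
\end{remark}

\subsection{A necessary condition for local minimality}

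\begin{lemma}\label{test}
Let $F$ be a smooth strictly convex structure on a surface. Let $\gamma$ be a geodesic which, in coordinates $(t,x)$, passes through the origin along $\{x=0\}$ with $t$ increasing. Suppose that every geodesic sharing a velocity vector with $\gamma$ runs along $\gamma$. Then, for every small $\delta>0$, there are functions $x_k:[-\delta,\delta]\to(0,\infty)$ whose graphs are geodesics and which tend to $0$ in $C^1$.
\end{lemma}

\begin{proof}
Take $\delta$ so small that the arc $|t|\le2\delta$ of $\gamma$ is minimizing. Any minimizing path from $(-\delta,0)$ to $(\delta,0)$ can be inserted in this arc. The resulting path is minimizing, hence $C^1$, so the inserted path is an arc of $\gamma$.

For small $\delta$ and large $k$, the Arzel\`a--Ascoli theorem gives minimizing paths from $(-\delta,1/k)$ to $(\delta,1/k)$ in a fixed compact set. By the uniqueness just proved and Proposition \ref{regularity}, they converge to the arc $|t|\le\delta$ of $\gamma$ in $C^1$. Thus they are graphs of functions $x_k$. The hypothesis on $\gamma$ implies that the zeros of $x_k$ are simple. If $x_k$ had a zero, it would therefore have two, and inserting the arc between them in $\gamma$ would give a minimizing path with a corner.
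\end{proof}

\subsection{Three auxiliary functions}

Identify vectors and covectors of $S^2\subset\R^3$. For $\alpha\in T_q^\ast S^2\setminus\{0\}$ put
\[
H_0(\alpha)=|\alpha|,\qquad N(\alpha)=q\times\alpha/|\alpha|\in S^2,\qquad J_0=H_0N_3 .
\]
The flow of $H_0$ is the round geodesic flow, which is $2\pi$-periodic and preserves $N$. The flow of $J_0$ is the rotation about the third axis, and the two flows commute. The function $J_0$ vanishes on the whole fibers over the poles. The first lemma removes this degeneracy.

\begin{lemma}\label{lemmaJ}
There is a symplectic diffeomorphism $\Psi$ of $T^\ast S^2\setminus0$ which preserves $H_0$, commutes with positive dilations, is the identity where $|J_0|\ge H_0/3$, and such that $J=J_0\circ\Psi$ satisfies:
\begin{enumerate}
\item $J(-\alpha)=-J(\alpha)$;
\item the restriction of $J$ to the unit circle of each $T_q^\ast S^2$ has finitely many critical points.
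\end{enumerate}
\end{lemma}

\begin{proof}
Let $k(N)=\chi(N_3)\operatorname{Re}(N_1+iN_2)^3$, where $\chi$ is smooth, even, equal to $1$ on $[-\frac14,\frac14]$ and supported in $(-\frac13,\frac13)$. Let $\Psi$ be the flow of the Hamiltonian $H_0\,k(N)$ at a small time $\tau>0$. This Hamiltonian is a function of the angular momentum $q\times\alpha$. Hence $\Psi$ preserves $H_0$ and $N\circ\Psi=\psi\circ N$, where $\psi$ is the flow of $\pm\nabla k\times N$ on $S^2$ at time $\tau$. Thus $J=H_0\,\nu(N)$ with $\nu=N_3\circ\psi$. Since $k$ is odd, so are $\psi$ and $\nu$. This proves (1).

The map $N$ sends the unit circle of a fiber diffeomorphically onto a great circle. Suppose that the restriction of $\nu$ to a great circle has infinitely many critical points. Then $\nu'=\nu''=0$ at some point. Since $\nu-N_3=O(\tau)$ in $C^2$ and $N_3''=-N_3$, the whole circle is $O(\tau)$-close to $\{N_3=0\}$. There $\nu$ is real analytic, so it is constant on the circle, and the constant is $0$ because $\nu$ is odd. Therefore the simple closed curve $\{\nu=0\}$ is a great circle. But on $\{N_3=0\}$, parametrized by the angle $\phi$, we have $\nu=\pm3\tau\sin3\phi+O(\tau^2)$. This function has at least six zeros and does not vanish identically, whereas distinct great circles meet twice. This proves (2).
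\end{proof}

\begin{lemma}\label{staircase}
There are arbitrarily small irrational numbers $\kappa>0$ for which there exist a symmetric compact null set $C\subset[-\frac12,\frac12]$ and a continuous, odd, nondecreasing function $\rho:\R\to[-\kappa,\kappa]$ such that $\rho$ is locally constant outside $C$, $\rho=\kappa$ on $[\frac12,\infty)$, and
\begin{equation}\label{infinite}
\rho(j)\in\mathbb Q\quad\Longrightarrow\quad\rho'(j)=+\infty .
\end{equation}
\end{lemma}

\begin{proof}
Let $\varphi$ be the Cantor function, extended by $1$ on $[1,\infty)$ and then as an odd function. We have $\varphi'(0)=+\infty$. The generalized inverse of $\varphi|_{[0,1]}$ is a monotone jump function, so its derivative vanishes on a set $Y\subset(0,1)$ of full measure. If $\varphi(j)\in Y$, then $\varphi'(j)=+\infty$. Almost every $\kappa>0$ is irrational and satisfies $r/\kappa\in Y$ for all rational $r\in(0,\kappa)$. Take $\rho(j)=\kappa\varphi(2j)$.
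\end{proof}

The parameter $\mu$ in the third lemma is needed only in Section \ref{section_higher}.

\begin{lemma}\label{lens}
Let $0<\eta\le\frac1{10}$ and $u_0>0$. There is a positive smooth function $\Lambda_\mu(t,u)$ of $(\mu,t,u)\in[0,1]\times\T\times(0,\infty)$ such that, with $w_\mu=\partial_u\Lambda_\mu$:
\begin{enumerate}
\item $\Lambda_\mu=u$ if $\mu=0$ or $u\ge u_0/2$, and $\Lambda_\mu\le u_0$ if $u\le u_0$;
\item $w_\mu>0$, $|u\,\partial_uw_\mu|\le4\eta w_\mu$ and $\int_\T w_\mu\,dt=2\pi$;
\item $w_\mu=O(u^{-\eta})$ and $\Lambda_\mu+|\partial_t\Lambda_\mu|=O(u^{1-3\eta})$ uniformly as $u\to0$;
\item $\int_{-\delta}^{\delta}w_1(t,u)\,dt\to2\pi$ as $u\to0$, for every $\delta\in(0,\pi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $s\ge0$ consider the Poisson kernel $m(t,s)=(\cosh s-\sinh s\cos t)^{-1}$. It has mean value $1$ in $t$, and it tends to $0$ uniformly on $\delta\le|t|\le\pi$ as $s\to\infty$. Direct differentiation gives $|m_s|,|m_{ss}|\le m\le e^s$ and $|m_t|\le e^{3s}$.

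Choose a smooth $s(u)\ge0$ which vanishes for $u\ge u_0/2$, tends to $\infty$ as $u\to0$, and whose first two derivatives with respect to $\log u$ are bounded by $\eta$. Set $\Lambda_\mu=u\,m(t,\mu s(u))$. Then $|w_\mu-m|\le\eta m$ and $|u\,\partial_uw_\mu|\le3\eta m$. Moreover $e^{s(u)}\le(u_0/u)^\eta$ for $u\le u_0$, and $\int_\T\Lambda_\mu\,dt=2\pi u$. The four items follow.
\end{proof}

\subsection{A $C^1$ hypersurface and its characteristics}

Put $H_r=H_0+rJ$. Fix $\kappa<\frac1{10}$ as in Lemma \ref{staircase}, so small that for $|r|\le\kappa$ the function $H_r$ is dual to a Finsler structure with flag curvature at least $\frac12$. Define
\[
g(j)=\int_0^j\rho,\qquad E=H_0+g(J),\qquad\Sigma_0=\{E=1\}.
\]
The function $g$ is even, convex and $C^1$, so $\Sigma_0=-\Sigma_0$ is a $C^1$ hypersurface. If $r=\rho(J(\alpha))$, then
\[
E\ge H_r+E(\alpha)-H_r(\alpha),\qquad\vec E(\alpha)=\vec H_r(\alpha).
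\]
Hence $E$ is convex on each fiber, and for $\alpha\in\Sigma_0$ the set $\{E\le1\}$ is contained in $\{H_r\le H_r(\alpha)\}$. Thus the fibers of $\Sigma_0$ are strictly convex curves, with positive curvature wherever they are smooth.

On $\Sigma_0$ the function $J$ ranges over $[-j_1,j_1]$, where $j_1+g(j_1)=1$ and $j_1>\frac12$. Let $T_j=\Sigma_0\cap\{J=j\}$. The sets $T_{\pm j_1}$ are the two lifts of the equator. For $|j|<j_1$, the set $T_j$ is a smooth torus along which $dH_0$ and $dJ$ are independent, and $\vec E=\vec H_{\rho(j)}$ on it.

\emph{The orbits in the torus $T_j$ are periodic if and only if $r=\rho(j)$ is rational.} Indeed, $\Psi$ conjugates the flow of $H_r$ to that of $H_0+rJ_0$. If $\tau$ is a period, then the rotation by $r\tau$ fixes a nonvertical vector $N$. So $r\tau\in2\pi\Z$, and then $\tau\in2\pi\Z$. The converse is clear.

We now modify $\Sigma_0$ near $T_{j_1}$. Let $t\in\T$ be the longitude and $x$ the latitude. Near $T_{j_1}$ we have $J=J_0$, a covector is written $J\,dt+p\,dx$, and $\Sigma_0$ has the equation
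\[
\big(p^2+J^2/\cos^2x\big)^{1/2}+\kappa J=(1+\kappa)j_1 .
\]
Its solution is $J=j_1-h(x,p)$, where $h$ is smooth, is even in each variable, and has a nondegenerate minimum $h(0,0)=0$. Parametrized by $t$, the orbits of $\vec E$ are those of the planar Hamiltonian $h$. While the round flow goes once around a great circle, the rotation adds $2\pi\kappa$ to the longitude. Hence the nonconstant orbits of $h$ have minimal period $2\pi(1+\kappa)$. By symmetry, $x$ vanishes once in every half period.

Choose $\eta\le\frac1{10}$ so that $h_{pp}>4\eta h_p^2/h$ on a punctured neighborhood of the origin, and then a small $u_0<j_1-\frac12$. Put
\[
\tilde h(t,x,p)=\Lambda_1(t,h(x,p)),\qquad\tilde h(t,0,0)=0 .
\]
By Lemma \ref{lens}, $\tilde h$ is $C^1$, and for $0<h\le u_0$ we have
\[
\tilde h_{pp}\ge w_1\big(h_{pp}-4\eta h_p^2/h\big)>0 .
\]
Let $\Sigma$ be obtained from $\Sigma_0$ by replacing $J=j_1-h$ with $J=j_1-\tilde h$ over $\{h\le u_0\}$, and by making the symmetric change near $T_{-j_1}$, so that $\Sigma=-\Sigma$.

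The \emph{characteristics} of $\Sigma$ are the orbits of $\vec H_{\rho(j)}$ in the unmodified tori $T_j$, the orbits of $\tilde h$, and the opposites of the latter traversed backwards. An orbit of $\tilde h$ stays in a level $h=u$. For $u=0$ it lies over the equator. For $u>0$ it follows the flow of $h$ with time
\begin{equation}\label{clock}
\int w_1(t,u)\,dt .
\end{equation}
In $k$ turns around the sphere this time increases by $2\pi k$, which is not a multiple of $2\pi(1+\kappa)$. So the orbit is not periodic.

Define $c:\Sigma\to[-j_1,j_1]$ by $c=J$ on the unmodified part, by $c=j_1-h$ on the first modified part, and by $c(-\alpha)=-c(\alpha)$. It is continuous and constant along characteristics. Put
\[
\Reg=\{c\notin C\cup\{\pm j_1\}\},\qquad\Sigma_q=\Sigma\cap T_q^\ast S^2 .
\]
Let $\mathbb S$ be the round unit tangent bundle, and let $\D:\Sigma\to\mathbb S$ assign to $\alpha$ the direction of the projected characteristic. We record four properties.

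\begin{enumerate}
\item[(P1)] Each $\Sigma_q$ is a strictly convex $C^1$ curve around the origin, and $\D$ is its outer normal. Hence $\D$ is a homeomorphism and $\D(-\alpha)=-\D(\alpha)$. The support function $F_\Sigma$ of these curves is uniformly close to $1$ on $\mathbb S$ when $\kappa$ and $u_0$ are small.

\item[(P2)] On $\Reg$, both $\Sigma$ and $c$ are smooth and the fibers have positive curvature, so $\D|_\Reg$ is a diffeomorphism onto an open set. For every $q$, the set $\Sigma_q\setminus\Reg$ has length zero. This follows from Lemma \ref{lemmaJ}(2), because $J(\alpha/|\alpha|)=j/(1-g(j))$ on $T_j$ and these values form a null set for $j\in C$.

\item[(P3)] In any coordinates $(t,x)$, the projected characteristics solve an equation $\ddot x=a(t,x,\dot x)$. The function $a$ is smooth on $\D(\Reg)$, and it is continuous except possibly at the vectors tangent to the equator. Indeed, in the unmodified part the $2$-jet of the characteristic through $\alpha$ depends continuously on $(\alpha,\rho(J(\alpha)))$.

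\item[(P4)] A periodic characteristic either lies over the equator or lies in a torus $T_j$ with $\rho(j)$ rational.
\end{enumerate}

\subsection{A smooth structure with the same paths}

\begin{proposition}\label{crofton}
There are reversible smooth strictly convex structures $F$, arbitrarily close to $F_\Sigma$ uniformly on $\mathbb S$, whose Lagrangians in all coordinate systems satisfy
\begin{equation}\label{identity}
L_x-L_{vt}-vL_{vx}=a\,L_{vv}
\end{equation}
at every direction which is not tangent to the equator.
\end{proposition}

\begin{proof}
Call $f$ a \emph{weight} if it is a smooth, even, nonnegative function with compact support in $(-j_1,j_1)\setminus C$. For a weight $f$ and $y\in T_qS^2$ define
\[
F_f(y)=\frac14\int_{\Sigma_q}f(c(\alpha))\,|d\alpha(y)|,
\]
where $d\alpha$ is the tangent element of the curve $\Sigma_q$. Fix a local orthonormal frame, let $e(\phi)$ be the unit vector of angle $\phi$, and put $\alpha(q,\phi)=\D^{-1}(e(\phi))$. By (P2),
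\[
f(c)\,\partial_\phi\alpha=k(q,\phi)\,\langle e(\phi+\tfrac\pi2),\cdot\rangle
\]
on $\D(\Reg)$, where $k$ is $f(c)$ times the radius of curvature of $\Sigma_q$. Extended by zero, $k$ is smooth on $\mathbb S$ and $\pi$-periodic in $\phi$. Therefore
\begin{equation}\label{cosine}
F_f(e(\phi))=\frac12\int_0^\pi k(q,\phi-s)\sin s\,ds,\qquad F_f+\partial_\phi^2F_f=k .
\end{equation}
In particular $F_f$ is smooth outside the zero section.

The form $f(c)\,\omega|_\Reg$ is closed. Indeed, its differential is a $3$-form on a $3$-manifold whose contraction with the characteristic direction is zero. Transport it by $\D$ and extend it by zero to a smooth closed form $\Omega$ on $\mathbb S$. If $R_s$ is the rotation of the fibers of $\mathbb S$ by $s$, then $R_{-\pi}^\ast\Omega=-\Omega$. Consequently
\[
\theta=\frac12\int_0^\pi R_{-s}^\ast(\iota_{\partial_\phi}\Omega)\,ds
\quad\text{satisfies}\quad
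d\theta=\tfrac12(\Omega-R_{-\pi}^\ast\Omega)=\Omega .
\]
We have $\iota_{\partial_\phi}\Omega=f(c)\,\partial_\phi\alpha_i\,dq^i$. So $\theta$ at $(q,\phi)$ is a covector at $q$, and by \eqref{cosine} its values on $e(\phi)$ and $e(\phi+\frac\pi2)$ are $F_f$ and $\partial_\phi F_f$. Thus $\theta$ is the Hilbert form of $F_f$, that is, $\theta=L\,dt+L_v(dx-v\,dt)$ in terms of the Lagrangian of $F_f$. On $\D(\Reg)$ the field $\Gamma=\partial_t+v\partial_x+a\partial_v$ lies in the kernel of $\Omega$, and hence
\[
0=\iota_\Gamma d\theta=(L_{vt}+vL_{vx}+aL_{vv}-L_x)(dx-v\,dt).
\]
Since $\D(\Reg)$ is dense, (P3) shows that $F_f$ satisfies \eqref{identity}.

The total variation of $\alpha(y)$ along $\Sigma_q$ is $4F_\Sigma(y)$. If a sequence of weights increases to $1$ on $(-j_1,j_1)\setminus C$, then the functions $F_f$ increase to $F_\Sigma$ by (P2), and the convergence is uniform on $\mathbb S$ by Dini's theorem. Fix a weight $f_0$ with $F_{f_0}$ close to $F_\Sigma$. Choose weights $f_1,f_2,\dots$ whose positivity sets cover $(-j_1,j_1)\setminus C$, and rescale them so that $\|F_{f_i}\|_{C^i(\mathbb S)}\le2^{-i}\varepsilon'$, with $\varepsilon'$ small. Then
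\[
F=\sum_{i\ge0}F_{f_i}
\]
is smooth and positive outside the zero section, reversible, close to $F_\Sigma$, and satisfies \eqref{identity}. By \eqref{cosine} and (P2), $F+\partial_\phi^2F$ is nonnegative, and it is positive on a dense subset of each fiber. So $F$ is strictly convex.
\end{proof}

Fix such an $F$. Where $L_{vv}=0$, the Euler--Lagrange equation does not imply $\ddot x=a$. Minimality does, as the following calibration argument shows.

\begin{proposition}\label{paths}
Every geodesic of $F$ is, up to parametrization, the projection of an arc of a characteristic of $\Sigma$.
\end{proposition}

\begin{proof}
First let $x(t)$ be a minimizing graph which is nowhere tangent to the equator. We claim that $x$ is $C^2$ and $\ddot x=a(t,x,\dot x)$. Let $A$ be a $C^2$ function with $\ddot A=a(t,x(t),\dot x(t))$, and suppose that $x-A$ is not concave. Then a strictly convex parabola touches $x-A$ strictly from below at an interior point $t_0$. So there is a $C^2$ function $\varphi$ such that $\varphi(t_0)=x(t_0)$, $\varphi<x$ on a punctured neighborhood of $t_0$, and $\ddot\varphi>a(t,\varphi,\dot\varphi)$ at $t_0$.

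For small $s>0$, the component $I$ of $\{\varphi+s>x\}$ containing $t_0$ is a small interval. Let $U$ be the region between the two graphs over $I$, and consider the $C^1$ form
\[
\beta=L(t,\xi,\dot\varphi(t))\,dt+L_v(t,\xi,\dot\varphi(t))\,(d\xi-\dot\varphi(t)\,dt).
\]
Its integral over the graph of $\varphi+s$ is the length of that graph. Its integral over the graph of $x$ is strictly less than the length, because $L$ is strictly convex in $v$ and $\dot x\not\equiv\dot\varphi$ on $I$. By Green's formula and \eqref{identity}, the first integral minus the second equals
\[
\iint_UL_{vv}(t,\xi,\dot\varphi)\,\big(a(t,\xi,\dot\varphi)-\ddot\varphi\big)\,dt\,d\xi\le0 .
\]
So the graph of $\varphi+s$ is shorter, which is impossible. Thus $x-A$ is concave. By the symmetric argument it is convex, and the claim follows.

Now let $\gamma$ be any geodesic and $\alpha=\D^{-1}(\dot\gamma/|\dot\gamma|)$. On the open set of times where $\alpha\in\Reg$, the equation $\ddot x=a$ is smooth, so $\alpha$ follows a characteristic and $c\circ\alpha$ is locally constant. Hence $c\circ\alpha$ takes only countably many values outside the null set $C\cup\{\pm j_1\}$. Being continuous, it is a constant $j$.

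If $j=\pm j_1$, then $\gamma$ runs along the equator. The only case left is $j\in C$. On $T_j$, the map $\D$ agrees with the normalized Legendre map of $H_{\rho(j)}$. Hence $\D(T_j)$ is a smooth surface, and $\partial_t+v\partial_x+a\partial_v$ restricts to a smooth vector field tangent to it. By the claim, $(t,x,\dot x)$ is an integral curve of this restricted field, so it comes from a characteristic.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The bounds for $F$ follow from (P1) and Proposition \ref{crofton}. The last assertion of the theorem follows from Proposition \ref{paths}. In particular, Lemma \ref{test} applies to every geodesic. A closed geodesic $\gamma$ would be the projection of a periodic characteristic, so by (P4) there are two cases.

\smallskip
\emph{Case 1: $\gamma$ is the equator.} By reversibility we may suppose that the longitude increases. Apply Lemma \ref{test} at longitude $t=0$. The graphs $x_k>0$ come from orbits of $\tilde h$ in levels $h=u_k>0$, and $u_k\to0$. By Lemma \ref{lens}(4), for large $k$ the time \eqref{clock} increases on $[-\delta,\delta]$ by more than the half period $\pi(1+\kappa)$. Then $x_k$ has a zero, a contradiction.

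\smallskip
\emph{Case 2: $\gamma$ comes from a torus $T_j$ with $r=\rho(j)$ rational.} Let $\Phi^\tau$ and $\Theta^b$ be the commuting flows of $H_r$ and $J$, and let $z(\tau)=\Phi^\tau(z_0)$ be the characteristic. The field $\vec J$ along $z$ projects to a Jacobi field of the Finsler structure dual to $H_r$. The curvature is at least $\frac12$, so by Sturm comparison this Jacobi field is tangent to $\gamma$ somewhere, say at $\tau=0$. Choose coordinates $(t,x)$ in which $z(\tau)$ projects to $(\tau,0)$ for small $\tau$, and let $p$ be the momentum conjugate to $x$. Put $y(\tau)=dx(\vec J(z(\tau)))$, so that $y(0)=0$.

Since $T_{z_0}\Sigma=\ker dH_r$ and $dJ$ is independent of $dH_r$, there is a $C^1$ curve $\zeta$ in $\Sigma$ with $\zeta(0)=z_0$ and $J(\zeta(\ell))=j+\ell$. Let $W=\zeta'(0)$. We claim that
\begin{equation}\label{sign}
y'(0)\,dx(W)<0 .
\end{equation}
To see this, subtract a constant multiple of $\vec H_r$ from $\vec J$ so as to make it vertical at $z_0$. This changes neither $y$ nor $\omega(W,\vec J)$. The resulting vector is annihilated by $dH_r$, and $\vec H_r(z_0)$ projects to $\partial_t$. So the vector equals $\beta\,\partial_p$ for some $\beta\in\R$. Then
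\[
1=dJ(W)=\omega(W,\beta\,\partial_p)=-\beta\,dx(W),\qquad y'(0)=\beta\,\partial_p^2H_r(z_0).
\]
Strong convexity gives $\partial_p^2H_r(z_0)>0$, and \eqref{sign} follows.

The map $(\tau,b,\ell)\mapsto\Phi^\tau\Theta^b\zeta(\ell)$ is a $C^1$ parametrization of $\Sigma$ near $z_0$. Let $G(\tau,b,\ell)$ be its $x$-coordinate. Then
\[
G(\tau,0,0)=0,\qquad G_b(\tau,0,0)=y(\tau),\qquad G_\ell(0,0,0)=dx(W).
\]
Apply Lemma \ref{test} at the origin. The characteristic over the graph of $x_k$ passes through a point $\Theta^{b_k}\zeta(\ell_k)$, where $b_k,\ell_k\to0$. It is an orbit of $H_r+d_kJ$, where $d_k=\rho(j+\ell_k)-r\to0$. Hence, for large $k$,
\begin{equation}\label{positive}
G(\tau,b_k+d_k\tau,\ell_k)>0\qquad\text{for }|\tau|\le\delta/2 .
\end{equation}
By \eqref{infinite}, $\ell_k$ and $d_k$ have the same sign and $|\ell_k|\le o(1)|d_k|$. In particular $n_k=|b_k|+|d_k|$ is positive, since otherwise the left side of \eqref{positive} would vanish. Passing to a subsequence, let $(b_k,d_k)/n_k\to(B,D)\ne(0,0)$. Dividing \eqref{positive} by $n_k$ and taking the limit, we get
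\[
(B+D\tau)\,y(\tau)\ge0\qquad\text{for }|\tau|\le\delta/2 .
\]
By \eqref{sign}, $y$ has a simple zero at $0$. This forces $B=0$ and $Dy'(0)>0$. Therefore $\tau_k=-b_k/d_k$ tends to $0$, and for large $k$ the number $\ell_k$ is nonzero with the sign of $y'(0)$. At $\tau=\tau_k$, the left side of \eqref{positive} is
\[
G(\tau_k,0,\ell_k)=\ell_k\big(dx(W)+o(1)\big),
\]
which is negative by \eqref{sign}. This contradiction ends the proof.
\end{proof}

\begin{remark}
By \eqref{identity}, the characteristics in the tori with $\rho(j)\in\mathbb Q$ project to periodic solutions of the Euler--Lagrange equation of $F$. So the extended geodesic field of $F$ has infinitely many periodic integral curves, although none of them projects to a geodesic.
\end{remark}

\section{To what extent closed geodesics disappear in higher dimensions}\label{section_higher}

We treat spheres of arbitrary dimension without the reversibility condition, and then products.

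\subsection{Spheres}

\begin{theorem}\label{spheres}
For every $n\ge3$ and $\varepsilon>0$ there is a smooth strictly convex structure $F$ on $S^n$, not required to be reversible, which satisfies $(1-\varepsilon)|y|\le F(y)\le(1+\varepsilon)|y|$ and has no closed geodesic.
\end{theorem}

We start from a Katok metric and destroy its closed geodesics one at a time, without creating new periodic orbits. The first lemma is a compactly supported version of what was done along the equator of $S^2$.

\begin{lemma}\label{oscillator}
Let $\lambda>\frac12$ be irrational. There is a smooth function $L_\sigma(t,x,v)$ of $(\sigma,t,x,v)\in[0,1]\times\T\times\R^2$, with $L_0=\frac{v^2}{2\lambda}-\frac{\lambda x^2}2$, such that:
\begin{enumerate}
\item $L_\sigma=L_0$ where $x^2+v^2/\lambda^2\ge4$, $\partial_v^2L_\sigma>0$ where $(x,v)\ne0$, and $\int_\T L_\sigma(t,0,0)\,dt=0$;
\item a nonzero $C^1$ solution of the Euler--Lagrange equation of $L_\sigma$ never has $x=\dot x=0$, and it has no period in $2\pi\Z\setminus\{0\}$;
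\item for each $\delta\in(0,\pi)$, every sufficiently $C^1$-small solution for $L_1$ on $[-\delta,\delta]$ has a zero.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma \ref{lens} with $\eta=\frac1{10}$ and a small $u_0<\frac12$. Put $I=(x^2+p^2)/2$ and $V=\lambda w_\mu(t,I)\,p$. Then $V$ tends to $0$ as $(x,p)\to0$, and $V_p\ge\lambda w_\mu(1-8\eta)>0$ for $I>0$. So the equation $v=V$ defines a continuous function $p(\mu,t,x,v)$, which is smooth where $(x,v)\ne0$.

Choose a smooth $f:(0,\infty)\to(0,2]$ such that $f=1$ on $[u_0,\infty)$, $\int_0^{u_0}(f-1)=0$, and $f(I)\,\partial_vp$ extends to a smooth function of $(\mu,t,x,v)$. Near $0$, such an $f$ is obtained by summing bump functions with rapidly decreasing coefficients, as in Proposition \ref{crofton}. Let $\mu_1,\mu_2:[0,1]\to[0,1]$ be smooth functions with $\mu_i(0)=0$, $\mu_i(1)=1$, $\mu_1=1$ on $[\frac13,1]$ and $\mu_2=0$ on $[0,\frac23]$. From now on take $\mu=\mu_2(\sigma)$, $w=w_\mu$ and $f_\sigma=1+\mu_1(\sigma)(f-1)$. Then $f_\sigma(I)\,\partial_vp$ is smooth in $(\sigma,t,x,v)$.

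For $R>\max\{1,|v|/\lambda\}$ define
\[
\hat L_\sigma=\frac12\int_{-R}^R\big|v-V(t,x,p')\big|\,f_\sigma(I(x,p'))\,dp'-\frac\lambda2(x^2+R^2).
\]
This does not depend on $R$. The substitution $v'=V$ shows that $\hat L_\sigma$ is smooth in all variables and that $\partial_v^2\hat L_\sigma=f_\sigma(I)\,\partial_vp$. Since $V$ is odd in $p'$, the momentum and the Hamiltonian are
\[
P=\partial_v\hat L_\sigma=\int_0^pf_\sigma(I(x,p'))\,dp',\qquad
\mathsf h=Pv-\hat L_\sigma=\lambda I-\lambda\int_I^\infty(wf_\sigma-1)\,du .
\]
For $I\ge u_0$ these formulas become $\mathsf h=\lambda I$ and $P=p+\sgn(p)\,b(x)$, where
\[
b(x)=\int_0^\infty\big(f_\sigma(I(x,p'))-1\big)\,dp' .
\]
The function $b$ is smooth in $(\sigma,x)$, is supported in $x^2\le2u_0$, satisfies $|b|\le\sqrt{2u_0}$, and has integral $\pi\int(f_\sigma-1)=0$.

For $I\ge1$ we keep $\mathsf h=\lambda I$, but redefine $P=p+\chi(I)\sgn(p)\,b(x)$. Here $\chi$ is a fixed cutoff, equal to $1$ near $I=1$ and to $0$ for $I\ge2$. If $u_0$ is small, then in this region $p\mapsto P$ is $C^2$-close to the identity for each $x$. So $\mathsf h$, as a function of $(t,x,P)$, still has $\mathsf h_{PP}>0$. Let $L_\sigma$ be its Legendre transform. It equals $\hat L_\sigma$ for $I<1$, it is smooth for $I>0$, and it equals $L_0$ when $I\ge2$ or $\sigma=0$. Moreover $L_\sigma(t,0,0)=\lambda\int_0^\infty(wf_\sigma-1)\,du$ has mean value zero. This proves (1).

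In the $(x,P)$-plane, the curve $I=u$ does not depend on $t$, is symmetric about the origin, and encloses the area $2\pi A(u)$, where $A(u)=\int_0^uf_\sigma$. For $u\ge1$ this uses $\int b=0$. Hence the Hamiltonian flow of $A(I)$ has minimal period $2\pi$, and $x$ vanishes along it once in every half period.

Along a solution of the Euler--Lagrange equation, $I$ is continuous, and it is locally constant where it is positive. So it is a constant $u$. If $u>0$, the solution follows the flow of $A(I)$ with speed $\partial\mathsf h/\partial A=\lambda w(t,u)$. In time $2\pi k$ it advances by $2\pi k\lambda\notin2\pi\Z$, which proves (2). For $\sigma=1$ and small $u$, it advances by more than $\pi$ on $[-\delta,\delta]$, by Lemma \ref{lens}(4). This proves (3).
\end{proof}

\begin{lemma}\label{gluing}
Let $h$ be a smooth function with a nondegenerate minimum at $0\in\R^{2m}$, and let $\Phi$ be a germ of symplectic diffeomorphism fixing $0$. There are symplectic diffeomorphisms $\tilde\Phi$, equal to $\Phi$ near $0$ and to the identity outside an arbitrarily small ball, such that $h\circ\tilde\Phi$ has positive definite Hessian on that ball.
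\end{lemma}

\begin{proof}
Suppose first that $\|d\Phi_0-\mathrm{id}\|\le\delta$, with $\delta>0$ small. Then $\Phi$ has a generating function $\xi\cdot\eta'+S(\xi,\eta')$, with $|D^iS|=O(\delta R^{2-i})$ for $i\le3$ on the ball of a sufficiently small radius $R$. These bounds persist when $S$ is multiplied by a cutoff at scale $R$. The new generating function defines $\tilde\Phi$, which is the identity outside a ball of radius $O(R)$ and satisfies $d\tilde\Phi-\mathrm{id}=O(\delta)$ and $D^2\tilde\Phi=O(\delta/R)$. Since $dh=O(R)$ on this ball,
\[
D^2(h\circ\tilde\Phi)=D^2h(0)+O(\delta)+o(1)\qquad\text{as }R\to0 .
\]
This is positive definite if $\delta$ is small in terms of the extreme eigenvalues of $D^2h(0)$.

In general, join $d\Phi_0$ to the identity by a path in the symplectic group. This writes $\Phi$ as a composition of germs of the above kind, in such a way that the Hessians at $0$ of the successive pullbacks of $h$ stay in a fixed compact set of positive definite forms. Apply the first case to each factor, on successively smaller balls.
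\end{proof}

\begin{proof}[Proof of Theorem \ref{spheres}]
Let $H_0=|\alpha|$ on $T^\ast S^n$. Let $J_1,\dots,J_k$, $k=\lfloor\frac{n+1}2\rfloor$, be the angular momenta of the rotations in mutually orthogonal coordinate planes of $\R^{n+1}$. Take small numbers $\kappa_i$ such that $1,\kappa_1,\dots,\kappa_k$ are rationally independent. Then $H=H_0+\sum\kappa_iJ_i$ is dual to a Finsler structure whose only closed geodesics are the $2k$ oriented great circles in these planes \cite{Katok,Ziller}. Their lifts are disjoint, so we can treat them separately. We consider the first plane with the positive orientation. The other orientation corresponds to changing the sign of $\kappa_1$.

\smallskip
\emph{Step 1: normal form.} Write the points near the circle as $(\sqrt{1-|\xi|^2}\,e^{it},\xi)$, with $\xi\in\R^{n-1}$, and the covectors as $J_1\,dt+\eta\,d\xi$. Near the closed orbit, $\{H=1\}$ is a graph $J_1=p_\ast-h(\xi,\eta)$, where $p_\ast=1/(1+\kappa_1)$. On this graph,
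\begin{equation}\label{torus}
(1+\kappa_1)\,h=(H_0-J_1)+\sum_{i\ge2}\kappa_iJ_i .
\end{equation}
The flows of $H_0-J_1,J_2,\dots,J_k$ are $2\pi$-periodic, commute with each other and with that of $H$, and fix the closed orbit pointwise. They induce a torus action on the local space of orbits of $H$ in $\{H=1\}$, which is the symplectic $(\xi,\eta)$-space. Its Hamiltonians are the restrictions of these functions.

By the equivariant Darboux theorem, a symplectic action of a compact group is symplectically conjugate to its linearization near a fixed point \cite[Section 22]{GS}. By \eqref{torus}, $h$ is therefore symplectically equivalent to its quadratic part. The quadratic part of $H_0-J_1$ is $\frac12(p_\ast|\xi|^2+|\eta|^2/p_\ast)$. So that of $h$ is positive definite, with frequencies $(1\pm\kappa_i)/(1+\kappa_1)$ for $i\ge2$, and also $1/(1+\kappa_1)$ if $n$ is even. Call these numbers $\lambda_1,\dots,\lambda_{n-1}$. They are irrational and greater than $\frac12$.

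Write $\xi=(x,y)$ and $\eta=(p,q)$, with $x,p\in\R$. By Lemma \ref{gluing} we can replace $h$ by a function $h\circ\tilde\Phi$ which near $0$ equals
\[
\frac{\lambda_1}2(x^2+p^2)+K(y,q),\qquad K=\sum_{i\ge2}\frac{\lambda_i}2(y_i^2+q_i^2).
\]
We obtain a Finsler structure $F_1$. It has the same closed geodesics, because the flows of $h$ and $h\circ\tilde\Phi$ are conjugate. With $v=\dot x$ and $z=\dot y$, its Lagrangian near the orbit is
\[
p_\ast+\max_q\big(z\cdot q+L_0(x,v)-K(y,q)\big),
\]
where $L_0$ is that of Lemma \ref{oscillator} with $\lambda=\lambda_1$.

\smallskip
\emph{Step 2: modification.} For a small $r_0>0$, the set $U=\{x^2+p^2<r_0,\ K<r_0\}$ lies in the domain of this normal form and is invariant under the flow of $F_1$. We regard it as a set of tangent directions, by the Legendre map of $F_1$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ near $0$ and supported in $[0,r_0)$. For a much smaller $r>0$ put
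\begin{align*}
\mathcal R(t,x,v,y,q)&=r^2L_{\chi(K(y,q))}(t,x/r,v/r)-K(y,q),\\
\mathbf L(t,x,y,v,z)&=p_\ast+\max_q\,(z\cdot q+\mathcal R).
\end{align*}
By Lemma \ref{oscillator}(1), the difference $\mathcal R-(L_0-K)$ and its first two derivatives in $q$ are $O(r^2)$. So $\mathcal R_{qq}$ is uniformly negative definite and $\mathbf L$ is smooth. It differs from the Lagrangian of $F_1$ by $O(r^2)$, and only on a compact subset of $U$. Its Hessian in $(v,z)$ is the quadratic form
\[
(v',z')\longmapsto\mathcal R_{vv}\,v'^2-\big\langle\mathcal R_{qq}^{-1}(z'+\mathcal R_{qv}v'),\,z'+\mathcal R_{qv}v'\big\rangle .
\]
Since $\mathcal R_{vv}>0$ for $v\ne0$, the function $\mathbf L$ is strictly convex on every line in the $(v,z)$-space. Thus it defines a smooth strictly convex structure $F$, equal to $F_1$ outside a compact subset of $U$.

\smallskip
\emph{Step 3: closed geodesics.} The boundary of $U$ is invariant under the flow of $F_1$, and $F=F_1$ near it. So a geodesic of $F$ either stays in $U$ or is a geodesic of $F_1$ which avoids $U$. Suppose that a closed geodesic stays in $U$. Let $q=\mathbf L_z$, which is the maximizer in the definition of $\mathbf L$. The Euler--Lagrange equations read
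\[
\frac d{dt}\mathcal R_v=\mathcal R_x,\qquad\dot y=\beta K_q,\qquad\dot q=-\beta K_y,
\qquad\beta=1-r^2\chi'(K)\,\partial_\sigma L_\sigma .
\]
Hence $K$ and $\sigma=\chi(K)$ are constant, and $x/r$ is a solution for $L_\sigma$ with a period $2\pi m$, where $m$ is a positive integer. By Lemma \ref{oscillator}(2), $x\equiv0$. By Lemma \ref{oscillator}(1), $\beta$ then has mean value $1$, so $(y,q)$ is fixed by the flow of $K$ at time $2\pi m$. Since the $\lambda_i$ are irrational, $y\equiv0$.

Only the circle $x=y=0$ remains. If it were a geodesic, it would also be a geodesic of the structure induced on the surface $\{y=0\}$. Near the orbit, the Lagrangian of that structure is $p_\ast+r^2L_1(t,x/r,v/r)$. By Lemma \ref{oscillator}(2), Lemma \ref{test} applies at $t=0$, and its conclusion contradicts Lemma \ref{oscillator}(3).

After the $2k$ orbits have been treated, no closed geodesic is left. All the changes can be made as uniformly small as we wish.
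\end{proof}

\begin{corollary}
A closed connected manifold of dimension $2$ or $3$ carries a smooth strictly convex structure without closed geodesics if and only if it is simply connected.
\end{corollary}

\begin{proof}
If the manifold is not simply connected, a shortest noncontractible loop is a closed geodesic. Otherwise it is diffeomorphic to a sphere, by Perelman's theorem in dimension $3$, and Theorem \ref{main} or Theorem \ref{spheres} applies.
\end{proof}

\subsection{Products}

\begin{corollary}
Every finite product of spheres of dimensions at least $2$ carries a smooth strictly convex structure without closed geodesics. On a product of two-spheres it can be chosen reversible.
\end{corollary}

\begin{proof}
It suffices to show that the property passes from $(M_1,F_1)$ and $(M_2,F_2)$ to $M_1\times M_2$. Let $\mathcal N$ be a strictly convex norm on $\R^2$, smooth outside the origin and even in each variable, whose unit circle has contact of infinite order with its tangent lines at the points on the axes. Put $F=\mathcal N(F_1,F_2)$. It is strictly convex, and it is reversible if both factors are. The derivatives of order $m$ of $F_i$ are $O(F_i^{1-m})$ near the zero section of $TM_i$. So the contact condition makes $F$ smooth outside the zero section.

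Let $\gamma=(\gamma_1,\gamma_2)$ be a unit speed minimizing path of length $T$. Let $\ell_i$ be the length of $\gamma_i$ and $d_i$ the distance from its initial to its final point. Then
\[
T=\int\mathcal N\big(F_1(\dot\gamma_1),F_2(\dot\gamma_2)\big)\ge\mathcal N(\ell_1,\ell_2)\ge\mathcal N(d_1,d_2)\ge T,
\]
where the last inequality comes from a pair of constant speed minimizing paths. Equality forces each $\gamma_i$ to be minimizing with constant speed. So a closed geodesic of $F$ would give a closed geodesic in at least one factor.
\end{proof}

\begin{remark}
Closed manifolds without closed geodesics thus occur in Riemann's class, where the norms are symmetric, in every even dimension. Two questions are not settled here. We do not know whether Theorem \ref{spheres} holds for reversible structures. Our weights vanish to infinite order, so we also do not know what happens for real analytic structures, such as the fourth roots of quartic forms mentioned in \cite{Riemann}.
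\end{remark}

\end{document}
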